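# Sharp logarithmic convergence rate of the capped-ℓ₁ relaxation for composite sparse optimization on grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite penalty $\lambda\|Wx\|_0$ is often replaced by a capped-$\ell_1$ penalty with parameter $\nu$. We determine the worst-case error of this relaxation for unconstrained problems on a grid of fixed dimension $d$ with $N$ points. Let the loss be $L$-Lipschitz and bounded below, and let $\tau=L\nu/\lambda\le1$. First, if $W$ is a local matrix with bounded integer entries, the two optimal values differ by $O(\lambda N/\log^{1/d}(N/\tau))$. Second, for every $d$, all large grids and $e^{-cN}\le\tau\le1$, this order is attained by an $\ell_1$ loss with suitable data and the sparse trend filtering matrix, which stacks the identity and the axial second differences. This matrix has smallest singular value at least one, yet exactness for all convex $L$-Lipschitz losses requires $\tau$ to be exponentially small in $N$. The proof constructs a local linear system on a cube of side $m$ whose ill-conditioning, of order $e^{cm^d}$, survives the deletion of fewer than $cm^{d-1}$ equations.

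**Keywords:** cardinality penalty; exact continuous relaxation; trend filtering; lower bound; tensor code

**Mathematics Subject Classification:** 90C26, 90C31, 65F35, 94B05

## 1. Introduction

Many models in signal and image processing seek a vector that becomes sparse after a matrix $W\in\mathbb R^{p\times N}$ is applied to it. With a loss $f$ and a parameter $\lambda>0$, they take the form

$$\min_{x\in\mathbb R^N}\ \mathcal W_{\ell_0}(x):=f(x)+\lambda\|Wx\|_0. \tag{1.1}$$

The capped-$\ell_1$ relaxation with parameter $\nu>0$ is

$$\min_{x\in\mathbb R^N}\ \mathcal W(x):=f(x)+\lambda\sum_{i=1}^p\min\Big\{1,\frac{|W_ix|}{\nu}\Big\}. \tag{1.2}$$

We measure its error by the gap

$$\Delta:=\inf\mathcal W_{\ell_0}-\inf\mathcal W\in[0,\lambda p].$$

The relaxation is *exact* if $\Delta=0$ and the two problems have the same global minimizers.

E. Soubies et al. [1] gave a general account of exact continuous penalties for least squares with $W=I$. W. Bian and X. Chen [2] proved exactness of the capped-$\ell_1$ relaxation for $W=I$ and convex $L$-Lipschitz losses when $\nu<\lambda/L$. For general $W$, Q. Li and N. Zhang [3] proved asymptotic convergence of capped-$\ell_p$ relaxations under conditions on the loss, and exactness for certain losses. W. Yang et al. [4] stated exactness for every $W$ of full column rank when $\nu<\lambda\sigma_{\min}(W)/L$, and based a smoothing algorithm on it. We show in Remark 4.5 that this condition is insufficient when the rows of $W$ are dependent.

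A sufficient condition can be obtained from Hoffman's error bound [5]. F. Ekbatani et al. [6] surveyed the related condition numbers, and F. Chaudhry et al. [7] recently estimated Hoffman constants for sparse regularization. However, a large Hoffman constant concerns one prescribed set of zeros of $Wx$, whereas a minimizer of (1.1) may give up some zeros or choose others. To our knowledge, the order of $\Delta$ outside the exact regime has not been determined.

In this paper, $x$ is a signal on the grid $Q_n=\{1,\dots,n\}^d$, where $n\ge2$ and $N=n^d$. Our main example is

$$W^{(n)}=\begin{pmatrix}I\\ D_1^2\\ \vdots\\ D_d^2\end{pmatrix},\qquad (D_i^2x)_j=x_{j-e_i}-2x_j+x_{j+e_i}, \tag{1.3}$$

where a second difference is included whenever its three points lie in $Q_n$. This is the matrix of sparse trend filtering [8], with the axial differences used on grids in [9]. Clearly $\sigma_{\min}(W^{(n)})\ge1$. Put

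$$\tau=\frac{L\nu}{\lambda},\qquad \Lambda=\log\frac N\tau .$$

For $W=W^{(n)}$, large $n$ and $e^{-cN}\le\tau\le1$, we prove that

$$c\,\frac{\lambda N}{\Lambda^{1/d}}\ \le\ \sup_f\Delta\ \le\ C\,\frac{\lambda N}{\Lambda^{1/d}}. \tag{1.4}$$

Here $c,C>0$ depend only on $d$, and $f$ ranges over convex $L$-Lipschitz losses that are bounded below. The upper bound holds for all local integer matrices, with a constant depending on the locality (Theorem 2.4). The lower bound also applies to the suboptimality in (1.1) of the global minimizers of (1.2) (Theorem 4.4). A similar law holds for least squares denoising (Corollary 4.7).

The upper bound comes from cutting the grid into cubes of side $m\approx\Lambda^{1/d}$, at a cost of $O(m^{d-1})$ zeros per cube. The main task is to show that this cost cannot be avoided. An amplifying chain such as $x_{j+1}=2x_j$ does not suffice for $d\ge2$, since giving up one equation disables it. We therefore protect the chain with an error-correcting code.

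Several ingredients are borrowed. Lemma 3.1 is the tensor testing argument of E. Ben-Sasson and M. Sudan [10] and M. Viderman [11], written over $\mathbb R$. Lemma 4.2 uses a reduction to averaging equations like that of R. Kyng and P. Zhang [12], and the classical three-gate crossover [13]. Bounds obtained by cutting a grid, and constructions that match them, have an analogue for geometrically local codes [14, 15].

**Notation.** We write $[s]=\{1,\dots,s\}$ and $\|\cdot\|=\|\cdot\|_2$. The matrix $W_I$ consists of the rows of $W$ indexed by $I$. Grid points are called *sites*. The positive constants $c,C$ may change between occurrences.

## 2. An upper bound for the gap between problems (1.1) and (1.2)

We begin with the class of matrices to be considered.

**Definition 2.1.** A matrix is *$r$-local on $Q_n$* if its columns, or variables, are attached to sites so that:

(i) each site has at most $r$ variables, and each variable occurs in at most $r$ rows;

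(ii) all entries are integers of modulus at most $r$;

(iii) each row is nonzero and involves a set of sites of $\ell_\infty$ diameter at most $r$.

**Assumption 2.2.** The matrix $W$ is $r$-local on $Q_n$ with one variable per site. The loss $f$ is bounded below and $L$-Lipschitz in the Euclidean norm.

Under this assumption $p\le rN$. The matrix (1.3) is $(3d+1)$-local. Put $\beta=(r+1)^{d+2}$. Bounding the absolute row and column sums shows that every submatrix of $W$ has operator norm at most $\beta$.

### 2.1. Rounding on cubes

**Lemma 2.3.** Let $W$ be as in Assumption 2.2, let $x\in\mathbb R^N$, and put $I=\{i:|W_ix|<\nu\}$. For every integer $m\ge1$, there is $y$ such that

$$\|y-x\|\le\beta^{m^d}\|W_Ix\|,\qquad \|Wy\|_0\le p-|I|+\frac{dr^2N}{m}.$$

If $m=n$, the last term can be omitted.

*Proof.* Cut each coordinate after every multiple of $m$ smaller than $n$. There are at most $dn/m$ cuts, and each is crossed by at most $r^2n^{d-1}$ rows.

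For each resulting box, let $A$ consist of the rows of $W_I$ supported in the box. Define $y$ on the box as the orthogonal projection of $x$ onto $\ker A$. The product of the nonzero eigenvalues of $A^\top A$ is a positive integer, because it is, up to sign, a coefficient of the characteristic polynomial. There are at most $m^d$ such eigenvalues, each at most $\beta^2$. Hence every nonzero singular value of $A$ is at least $\beta^{-m^d}$.

Summing squared distances over the boxes gives the first inequality. The second holds because a row that is nonzero at $y$ either lies outside $I$ or crosses a cut. □

### 2.2. Comparison of the optimal values

**Theorem 2.4.** Suppose that Assumption 2.2 holds.

(i) If $\tau\le1$, then $\Delta\le C\lambda N\Lambda^{-1/d}$, where $C$ depends only on $d$ and $r$.

(ii) If $\tau<\beta^{-N}$, then the relaxation is exact.

*Proof.* (i) Let $m=\lfloor(\Lambda/(4\log\beta))^{1/d}\rfloor$. If $m=0$, the bound $\Delta\le\lambda rN$ suffices. Otherwise, apply Lemma 2.3 to an arbitrary $x$. Since $\|W_Ix\|\le\nu\sqrt{rN}$ and $\tau\sqrt N\le Ne^{-\Lambda/2}$, we obtain

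$$\mathcal W_{\ell_0}(y)-\mathcal W(x)\le\lambda\Big(\frac{dr^2N}{m}+\tau\beta^{m^d}\sqrt{rN}\Big)\le\lambda N\Big(\frac{dr^2}{m}+\sqrt r\,e^{-\Lambda/4}\Big).$$

Both terms in the last bracket are $O(\Lambda^{-1/d})$.

(ii) Taking $m=n$ gives

$$\mathcal W_{\ell_0}(y)\le\mathcal W(x)-\Big(\frac\lambda\nu-L\beta^N\Big)\|W_Ix\|_1,$$

and the bracket is positive. Thus $\Delta=0$. Every minimizer of (1.2) has $W_Ix=0$, so it also minimizes (1.1). The converse follows from $\mathcal W\le\mathcal W_{\ell_0}$. □

Part (ii) is the usual error bound argument. We include it because Section 4 shows that its exponential dependence on $N$ is necessary.

## 3. Ill-conditioned local systems that tolerate deleted equations

Throughout this section $d\ge2$, all constants depend only on $d$, and $s$ is a sufficiently large integer. Set

$$k=3(d-1),\qquad m=s^3,\qquad M=s^k=m^{d-1},\qquad \zeta=10^{-k}/6.$$

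We first introduce a code, then give a local way to check it, and finally assemble the system.

### 3.1. A real tensor code

Let $q=\lfloor s/2\rfloor$. By the Gilbert–Varshamov bound [16], there is a binary linear code of length $s$, dimension $q$ and distance at least $s/10$. Regard its generator $G\in\{0,1\}^{s\times q}$ as a real matrix. Every set of more than $9s/10$ rows has rank $q$ modulo 2, and hence over $\mathbb R$. Thus $\|Gz\|_0\ge s/10$ for real $z\ne0$. Since distances multiply under tensor products,

$$\|G^{\otimes k}Z\|_0\ge10^{-k}M=6\zeta M\qquad\text{for all }Z\ne0. \tag{3.1}$$

Let $e_0,\dots,e_{q-1}$ be the standard basis of $\mathbb R^q$. Define $Se_j=e_{j+1}$ for $j<q-1$, $Se_{q-1}=0$, and $E=e_0e_{q-1}^\top$. Number the basis tensors of $(\mathbb R^q)^{\otimes k}$ in base $q$, with the least significant digit first, as $\mathbf e_0,\dots,\mathbf e_{R-1}$, where $R=q^k$. The operator

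$$\Sigma=\sum_{i=1}^kE^{\otimes(i-1)}\otimes S\otimes I^{\otimes(k-i)}$$

adds one with carry. That is, $\Sigma\mathbf e_j=\mathbf e_{j+1}$ for $j<R-1$, and $\Sigma\mathbf e_{R-1}=0$.

Let $B$ be the $0/1$ matrix with the four $s\times q$ blocks

$$B_0=\begin{pmatrix}I_q\\0\end{pmatrix},\qquad B_1=G,\qquad B_2=GS,\qquad B_3=GE.$$

Its rows are indexed by $X=[s]\times\{0,1,2,3\}$. Its range $U\subset\mathbb R^X$ has relative Hamming distance at least $1/40$. Since $B$ contains $I_q$, the space $U$ is defined by fewer than $4s$ equations with coefficients in $\{0,\pm1\}$. We call them *parity checks*. Our code is $\mathcal C=U^{\otimes k}$, the range of $B^{\otimes k}$.

A word $w\in\mathbb R^{X^k}$ consists of blocks $w^a\in\mathbb R^{[s]^k}$, with $a\in\{0,1,2,3\}^k$. Define

$$P_0w=w^{(1,\dots,1)},\qquad P_1w=\sum_{i=1}^kw^{(3,\dots,3,2,1,\dots,1)},$$

where the entry 2 is in position $i$. Then

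$$P_0B^{\otimes k}Z=G^{\otimes k}Z,\qquad P_1B^{\otimes k}Z=G^{\otimes k}\Sigma Z. \tag{3.2}$$

A *fiber* of $X^k$ is obtained by fixing all indices but one. It is *bad* for $w$ if the restriction of $w$ to it is not in $U$.

**Lemma 3.1.** If a fraction $\epsilon$ of the fibers are bad for $w$, then $w$ differs from a word of $\mathcal C$ in at most a fraction $C\epsilon$ of its coordinates.

*Proof.* Put $\ell=4s$ and $\eta=1/40$. We prove the assertion for tensor powers $j=2,\dots,k$ by induction.

We use the following fact. Suppose that a word on $X_1\times\dots\times X_j$, where $X_i\subseteq X$, has every fiber in direction $i$ in $U|_{X_i}$, for each $i$. Then it belongs to $\bigotimes_iU|_{X_i}$, so it extends to a word of $U^{\otimes j}$. For $j=2$, it suffices to delete the bad rows and columns and apply this fact.

Let $j\ge3$, and call a set obtained by fixing one index a *slice*. By induction, choose on each slice $H$ a word $c_H\in U^{\otimes(j-1)}$ so that the average relative distance between $c_H$ and $w|_H$ is $O(\epsilon)$. Two nonparallel slices *conflict* if their words disagree on their intersection. In that case they disagree on at least a fraction $\eta^{j-2}$ of it. At each such point one of the two words differs from $w$, so there are $O(\epsilon\ell^2)$ conflicts.

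If $H$ and $H'$ conflict, their words differ at $\eta\ell$ or more points of some fiber in $H\cap H'$. The slice orthogonal to this fiber through any such point conflicts with $H$ or $H'$. Hence one of $H,H'$ has at least $\eta\ell/2$ conflicts.

Delete all slices with at least $\eta\ell/2$ conflicts. There are $O(\epsilon\ell)$ of them, and no conflict remains. The remaining words $c_H$ define one word on the remaining product set, and it extends to $U^{\otimes j}$ by the fact above. The extension differs from $w$ only on deleted slices or at points where some $c_H$ differs from $w$. These form a fraction $O(\epsilon)$ of all points. □

### 3.2. Random checks along grid lines

Identify $[s]^k$ with the grid $[m]^{d-1}$ by grouping the indices in triples. A word then has $4^k$ coordinates at each site, and $P_0,P_1$ act separately at each site. Each fiber lies in one axis-parallel grid line. There are $(d-1)m^{d-2}$ such lines, and each contains $3\cdot4^{k-1}s^2$ fibers.

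A *random check* $h$ on a grid line is defined as follows. On each fiber in the line, independently choose a uniform parity check of $U$ and a uniform sign, and add the resulting functionals. Then $h$ vanishes on $\mathcal C$, and its coefficients are integers of modulus at most 3. Call the line *sensitive* for $w$ if

$$\Pr[h(w)=0]\le s^{-1/3}.$$

**Lemma 3.2.** There is a constant $\gamma>0$ such that every word at Hamming distance more than $\zeta M$ from $\mathcal C$ has at least $\gamma m^{d-2}$ sensitive lines.

*Proof.* By Lemma 3.1, a fixed positive fraction of the fibers are bad. Hence a fixed positive fraction of the lines contain at least $cs^2$ bad fibers each.

On such a line, let $Y$ be the number of nonzero summands of $h(w)$. It is a sum of independent indicators, and each bad fiber contributes with probability at least $1/(4s)$. Thus $\mathbb EY\ge cs/4$, and Chebyshev's inequality gives $\Pr[Y<\mathbb EY/2]=O(1/s)$.

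By the Erdős–Littlewood–Offord inequality [17], a sum of $Y$ nonzero real numbers with independent uniform signs vanishes with probability at most $2^{-Y}\binom{Y}{\lfloor Y/2\rfloor}=O(Y^{-1/2})$. Conditioning on the chosen parity checks gives $\Pr[h(w)=0]=O(s^{-1/2})$. The line is therefore sensitive for large $s$. □

The next lemma shows that the checks work even if the word changes between them.

**Lemma 3.3.** There is an integer constant $K$ such that, with $T=Km$, one can fix a check $h_{t,\mathcal L}$ for every $t\in[T]$ and every grid line $\mathcal L$ with the following property. Suppose that real words $w_0,\dots,w_T$ satisfy

$$\sum_{t=1}^T\|w_t-w_{t-1}\|_0\le\zeta M,\qquad \big|\{(t,\mathcal L):h_{t,\mathcal L}(w_t)\ne0\}\big|\le\zeta M. \tag{3.3}$$

Then all $w_t$ are within Hamming distance $2\zeta M$ of one word of $\mathcal C$.

*Proof.* By the first inequality in (3.3), it suffices to exclude sequences in which every $w_t$ is at distance more than $\zeta M$ from $\mathcal C$. Call such a sequence *far*. Take $K$ with $\gamma K\ge4^k+2+15d$, and choose the $(d-1)KM$ checks independently at random.

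Fix a *pattern*, consisting of at most $\zeta M$ pairs (time, coordinate) at which a change is allowed and at most $\zeta M$ exempt checks. The sequences that change only at the allowed pairs form a linear space of dimension at most $(4^k+1)M$. Reveal the nonexempt checks one at a time, each time intersecting the current space with $\{h_{t,\mathcal L}(w_t)=0\}$.

Call the check $(t,\mathcal L)$ *live* if, just before it is revealed, the current space contains a sequence for which $\mathcal L$ is sensitive for $w_t$. This depends only on earlier checks. Call a check *wasted* if it is live and does not lower the dimension. Conditionally on the earlier checks, each check is wasted with probability at most $s^{-1/3}$.

If the final space contains a far sequence, that sequence belongs to every earlier space. By Lemma 3.2, at least $(\gamma K-1)M$ checks were live. At most $(4^k+1)M$ checks lowered the dimension, so at least $15dM$ were wasted. A union bound over sets of $15dM$ checks bounds the probability of this event by

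$$2^{(d-1)KM}s^{-5dM}.$$

Since $MT=Ks^{3d}$, the number of patterns is at most

$$2^{(d-1)KM}(4^kMT+1)^M\le2^{(d-1)KM}s^{4dM}.$$

Thus a far sequence satisfying (3.3) exists with probability at most $(4^{(d-1)K}s^{-d})^M$, which is less than one for large $s$. □

### 3.3. Construction of the system

**Theorem 3.4.** Let $d\ge2$. There are constants $r,c>0$ such that, for every large $s$ and $m=s^3$, there are an $r$-local matrix $A$ on $Q_{Km+1}$ and a vector $x^*$ with

$$\|Ax^*\|_\infty\le e^{-cm^d},\qquad \|Ay\|_0>\zeta m^{d-1}\quad\text{whenever }\|y-x^*\|_\infty<1.$$

*Proof.* Use the last coordinate of the grid as a time $t\in\{0,\dots,T\}$. In layer $t$, place a word $w_t$ and a vector $\rho_t\in\mathbb R^{[m]^{d-1}}$. Impose, coordinate by coordinate,

$$w_t=2w_{t-1},\qquad \rho_t=\rho_{t-1}\qquad(t\in[T]), \tag{3.4}$$

$$\rho_0=P_0w_0,\qquad \rho_T=P_1w_T. \tag{3.5}$$

For each check of Lemma 3.3, write $h_{t,\mathcal L}=\sum_{j=1}^mh^j_{t,\mathcal L}$, where the $j$th term involves only the $j$th site of $\mathcal L$. Place new variables $\sigma_1,\dots,\sigma_m$ along this line in layer $t$. With $\sigma_0:=0$, impose

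$$\sigma_j=\sigma_{j-1}+h^j_{t,\mathcal L}(w_t)\quad(j\in[m]),\qquad \sigma_m=0. \tag{3.6}$$

Let $A$ be the matrix of (3.4)–(3.6). Each equation involves one site or two adjacent sites, and $A$ is $r$-local for a constant $r$.

Suppose that $\|Ay\|_0\le\zeta M$. A failed check violates one of its own equations (3.6), so the words $2^{-t}w_t$ satisfy (3.3). They are therefore all within distance $2\zeta M$ of one word $B^{\otimes k}Z$. Discard the sites of $[m]^{d-1}$ at which $w_0$ or $2^{-T}w_T$ differs from this word, and those at which an equation involving $\rho$ fails at some time. At most $5\zeta M$ sites are discarded. At all other sites, (3.2) gives

$$G^{\otimes k}Z=\rho_0=\rho_T=2^TG^{\otimes k}\Sigma Z.$$

By (3.1), $Z=2^T\Sigma Z$. Since $\Sigma$ is nilpotent, $Z=0$. We have proved that

$$\|Ay\|_0\le\zeta M\quad\Longrightarrow\quad\|\rho_0\|_0\le5\zeta M. \tag{3.7}$$

Now put

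$$Z^*=\sum_{j=0}^{R-1}2^{-T(R-1-j)}\mathbf e_j,\qquad\text{so that}\qquad Z^*-2^T\Sigma Z^*=2^{-T(R-1)}\mathbf e_0.$$

Define $x^*$ by $w_t=2^tB^{\otimes k}Z^*$, $\rho_t=G^{\otimes k}Z^*$, and the corresponding partial sums in (3.6). Only the second family in (3.5) can fail. Its residual is $2^{-T(R-1)}G^{\otimes k}\mathbf e_0$, and $T(R-1)\ge cm^d$. This proves the first assertion.

All entries of $G$ and $Z^*$ are nonnegative, so $G^{\otimes k}Z^*\ge G^{\otimes k}\mathbf e_{R-1}$ entrywise. By (3.1), the latter vector has at least $6\zeta M$ entries equal to one. Hence every $y$ with $\|y-x^*\|_\infty<1$ has $\|\rho_0\|_0\ge6\zeta M$. The second assertion follows from (3.7). □

## 4. Lower bounds for sparse trend filtering

In this section $W$ is the matrix (1.3) on the grid under consideration. For a signal $u$, let $F(u)=\{i:W_iu=0\}$. Adding a large multiple of $u$ to the data will saturate the penalty on every row outside $F(u)$.

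If $u$ is prescribed on part of a grid, it can be extended so that every row involving an unprescribed site is nonzero at $u$. Indeed, only finitely many affine hyperplanes must be avoided. We call this a *generic extension*.

### 4.1. Realization by second differences

**Example 4.1.** Let $d=1$ and index the sites by $-(3\ell+2),\dots,3\ell+2$. Let $u$ be the odd signal with

$$u_{3j}=0,\qquad u_{3j+1}=(-2)^j,\qquad u_{3j+2}=2(-2)^j\qquad(0\le j\le\ell).$$

Then $F=F(u)$ consists of the identity rows at the sites $\pm3j$ and the second differences centered at $\pm3j$ and $\pm(3j+1)$. These equations determine a signal from its value at site 1, so $\ker W_F=\mathbb Ru$.

Let $v=2^{-\ell}u$ on the positive sites and $v=0$ elsewhere. The only nonzero entry of $W_Fv$ is the second difference at 0, which equals $2^{-\ell}$. The end values of $v$ have moduli 0 and 2, while those of any multiple of $u$ have equal moduli. Thus $W_Fy\ne0$ whenever $\|y-v\|_\infty<1$.

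For $d\ge2$, every local system can be realized in this way.

**Lemma 4.2.** Let $d\ge2$, and let $A$ be $r$-local on $Q_m$. There are an integer $C=C(d,r)$, a signal $u$ on $Q_{Cm}$, and linear maps $\mathcal E,\mathcal R$ such that, with $F=F(u)$, for all $x$ and $y$,

$$\mathcal R\mathcal Ex=x,\qquad \|\mathcal Ry\|_\infty\le2\|y\|_\infty,$$

$$\|W_F\mathcal Ex\|_\infty\le\|Ax\|_\infty,\qquad \|A\mathcal Ry\|_0\le C\|W_Fy\|_0.$$

*Proof.* In this proof, "bounded" means bounded in terms of $d$ and $r$.

*Step 1: a network.* Substitute $x_j=x_j^+-x_j^-$. An equation $\sum_ja_jx_j=0$ becomes an equality of two sums, each of $\sum_j|a_j|$ variables counted with repetition. Add copies of one of these variables to both sides until the number of terms is a power of two.

Represent the system by a graph of maximum degree three whose edges carry real values. A vertex is either a *junction*, which requires equal values on its edges, or a *gate*, which requires one distinguished edge to carry the mean of the other two. Each $x_j^\pm$ is distributed from a source junction by a bounded tree of junctions. For each equation, two binary trees of gates compute the averages of its sides. Their outputs meet at a junction of degree two, called its *test*.

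*Step 2: a drawing.* Give each site a unit cube, called its cell. Put each distribution tree in the cell of its variable. Put the gates and test of each equation in the cell of one of its variables. Subdivide edges by junctions along shortest paths of face-adjacent cells. Each cell then contains boundedly many vertices. Let each edge between two cells cross their common face at its own point, chosen from a fixed finite set of rational interior points of the face. Up to translation, only finitely many cell configurations are possible for the given $d$ and $r$.

Fix a drawing of each configuration inside its cell. For $d\ge3$, crossings can be avoided. For $d=2$, replace each crossing of edges carrying $a$ and $b$ by three gates imposing

$$a+b=2z,\qquad a+b'=2z,\qquad a'+b=2z.$$

They force $a'=a$ and $b'=b$. With junctions for $a,b,z$, this is the planar three-gate crossover, whose terminals have the cyclic order $a,b',a',b$.

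Since all degrees are at most three, each drawing can be made of axis-parallel segments with rational endpoints. We draw each gate as a letter T whose stem is its distinguished edge. A common dilation by a bounded integer puts all vertices and segment endpoints in $16\mathbb Z^d$.

*Step 3: the signal.* At each gate, call the nine sites of the crosspiece within distance four of the center a *bar*. Different bars are disjoint. Divide the rest of the drawing into *links*, which are segments of five sites with endpoints in $4\mathbb Z^d$. Set $u=1$ on bars and $u=(1,0,-1,0,1)$ on links, and extend generically.

Consider a second difference supported in the drawing. If its center is outside $4\mathbb Z^d$, it lies in a single link or bar. If its center is in $4\mathbb Z^d$, then $u$ equals 1 there and equals 0 or 1 at the two neighbors, so it vanishes only along a bar at its center. Consequently $F$ consists exactly of the seven second differences in each bar and, for each link $(y_0,\dots,y_4)$, the four rows

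$$y_1,\qquad y_3,\qquad y_0-2y_1+y_2,\qquad y_2-2y_3+y_4.$$

The rows of a link vanish exactly when its values have the form $(a,0,-a,0,a)$. The rows of a bar vanish exactly when $y$ is affine on it, in which case its center is the mean of its ends. Thus links transmit values and bars implement gates.

*Step 4: the maps.* To define $\mathcal Ex$, set $x^+=x$ and $x^-=0$, propagate these values to the tests, and fill in the links and bars. Give each test site the value arriving from its first side, and put zero off the drawing. The test of equation $i$ then produces at most one nonzero entry of $W_F\mathcal Ex$, of modulus at most $|(Ax)_i|$. All other entries vanish.

Let $(\mathcal Ry)_j$ be the value of $y$ at the source of $x_j^+$ minus its value at the source of $x_j^-$. The first three assertions follow. Finally, $(A\mathcal Ry)_i=0$ if all rows of $F$ in the cells within distance $r$ of test $i$ vanish at $y$. Each cell is within that distance of boundedly many tests, which gives the last assertion. □

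**Proposition 4.3.** For every $d\ge1$ there are $c_1>0$ and $m_0$ with the following property. For every $m\ge m_0$, there are signals $u,v$ on $Q_m$ such that, with $F=F(u)$,

$$\|W_Fv\|_\infty\le e^{-c_1m^d},\qquad \|W_Fy\|_0\ge c_1m^{d-1}\quad\text{whenever }\|y-v\|_\infty<1. \tag{4.1}$$

*Proof.* For $d=1$, use Example 4.1. For $d\ge2$, apply Lemma 4.2 to the matrix of Theorem 3.4 and take $v=2\mathcal Ex^*$. If $\|y-v\|_\infty<1$, then $\|\mathcal Ry/2-x^*\|_\infty<1$, so both estimates follow from that theorem.

This proves (4.1) along an unbounded sequence of side lengths with bounded consecutive ratios. For the remaining lengths, extend $u$ generically, extend $v$ by zero, and decrease $c_1$. □

### 4.2. Sharpness of the rate

We use the convex $L$-Lipschitz loss

$$f(x)=\frac L{\sqrt N}\|x-b\|_1. \tag{4.2}$$

Both problems have global minimizers, since their objectives are coercive and lower semicontinuous.

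**Theorem 4.4.** For every $d\ge1$ there are $c>0$ and $n_0$ such that the following statements hold for $n\ge n_0$, $W=W^{(n)}$, the loss (4.2), and all $\lambda,L,\nu>0$ with $e^{-cN}\le\tau\le1$.

(i) There is $b$ for which $\Delta\ge c\lambda N\Lambda^{-1/d}$.

(ii) There is $b$ for which every global minimizer $\bar x$ of (1.2) satisfies

$$\mathcal W_{\ell_0}(\bar x)-\min\mathcal W_{\ell_0}\ge c\lambda N\Lambda^{-1/d}.$$

*Proof.* Let $m\ge m_0$ be the least integer with

$$(d+1)N^{3/2}\tau^{-1}e^{-c_1m^d}\le\tfrac12. \tag{4.3}$$

Then $m\le C\Lambda^{1/d}$. Since $\Lambda\le\log N+cN$, we have $m+1\le n$ when $c$ is small and $n$ is large.

Place $J=\lfloor n/(m+1)\rfloor^d$ copies of the signals of Proposition 4.3 in cubes separated by one layer of sites. Extend $u$ generically and $v$ by zero. Then $F=F(u)$ is the disjoint union of the corresponding sets for the cubes. With $\omega=c_1m^{d-1}$,

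$$J\omega\ge c_14^{-d}N/m\ge c'N\Lambda^{-1/d} \tag{4.4}$$

for some $c'=c'(d)>0$.

For $\kappa>0$ to be chosen, put $\theta=\kappa\lambda\sqrt N/L$ and $b=tu+\theta v$. All minimizers of either problem lie in $\{f\le\lambda p\}$, which is a ball about $b$ whose radius does not depend on $t$. Choose $t$ so large that $|W_ix|\ge\nu$ throughout this ball for every $i\notin F$. Write $x=tu+\theta y$ and $p_0=p-|F|$. On the ball,

$$\mathcal W_{\ell_0}(x)/\lambda-p_0=\kappa\|y-v\|_1+\|W_Fy\|_0, \tag{4.5}$$

$$\mathcal W(x)/\lambda-p_0=\kappa\|y-v\|_1+\sum_{i\in F}\min\{1,\theta|W_iy|/\nu\}. \tag{4.6}$$

We have $\theta/\nu=\kappa\sqrt N/\tau$ and $p\le(d+1)N$. By (4.1) and (4.3), the value of (4.6) at $y=v$ is at most $\kappa/2$.

(i) Take $\kappa=\omega$. In each cube, either $y$ differs from $v$ by at least one at some site, or at least $\omega$ rows of $F$ are nonzero at $y$. Thus (4.5) is at least $J\omega$, and $\Delta\ge\lambda J\omega/2$.

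(ii) Take $\kappa=J\omega/(2\|v\|_1)$, noting that $v\ne0$ by (4.1). The point $y=0$ gives $\min\mathcal W_{\ell_0}\le\lambda(p_0+J\omega/2)$. Every minimizer of (4.6) has $\|y-v\|_1\le1/2$, so (4.5) is at least $J\omega$ there. Its excess is at least $\lambda J\omega/2$.

In both cases, (4.4) completes the proof. □

Theorems 2.4 and 4.4 prove (1.4). Table 1 collects the conclusions.

**Table 1.** The worst case over convex $L$-Lipschitz losses bounded below, for $W=W^{(n)}$, fixed $d$ and large $n$.

| Range of $\tau=L\nu/\lambda$ | Worst-case gap | Global minimizers of (1.1) and (1.2) |
|---|---|---|
| $e^{-cN}\le\tau\le1$ | $\Theta\big(\lambda N/\log^{1/d}(N/\tau)\big)$ | can form disjoint sets |
| $\tau<e^{-CN}$ | $0$ | always coincide |

**Remark 4.5.** For $\tau<1$, these examples satisfy $\nu<\lambda\sigma_{\min}(W)/L$. A sufficiently large box constraint on $Wx$ changes neither their minimizers nor their optimal values. They are therefore counterexamples to [4, Theorem 2.5] as stated. The step that fails is [4, (2.7)], which bounds a combination of rows of $W$ from below by $\sigma_{\min}(W)$. That bound is valid for linearly independent rows, but does not follow from full column rank.

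**Remark 4.6.** Changing the shape of the penalty does not improve the order. Theorem 4.4(i) holds for any scalar penalty with $0\le\psi(z)\le\min\{1,(|z|/\nu)^\alpha\}$, where $\alpha>0$ is fixed and the constants may depend on $\alpha$. Indeed, the relaxed objective at $b$ is at most

$$\lambda p_0+\lambda p\big(\omega\sqrt N\,\tau^{-1}e^{-c_1m^d}\big)^\alpha.$$

This is at most $\lambda(p_0+\omega/2)$ for some $m=O(\Lambda^{1/d})$, and the bound on (4.5) is unchanged.

The same exponent occurs for a smooth, strongly convex loss.

**Corollary 4.7.** Let $W=W^{(n)}$ and $f(x)=\frac12\|x-b\|^2$. There are $c,C,n_0$, depending only on $d$, such that for $n\ge n_0$ and $e^{-cN}\le\nu/\sqrt\lambda\le1/2$,

$$\frac{c\lambda N}{\log^{1/d}(\sqrt\lambda/\nu)}\le\sup_b\Delta\le\frac{C\lambda N}{\log^{1/d}(\sqrt\lambda/\nu)}.$$

*Proof.* Put $\Lambda'=\log(\sqrt\lambda/\nu)$. A minimizer $x$ of (1.2) has $\|x-b\|\le\sqrt{2\lambda p}$. The point $y$ of Lemma 2.3 has $\|y-x\|\le\beta^{m^d}\nu\sqrt p$, so

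$$f(y)-f(x)\le2\lambda p\,\beta^{2m^d}e^{-\Lambda'}.$$

The upper bound follows by choosing $m$ as in Theorem 2.4(i), with $\Lambda'$ in place of $\Lambda$.

For the lower bound, use the construction of Theorem 4.4 with $\theta=\sqrt{2\lambda\omega}$. At a minimizer of (1.1), each cube contributes at least $\lambda\omega$ to $\mathcal W_{\ell_0}-\lambda p_0$. Its contribution to $\mathcal W(b)-\lambda p_0$ is at most

$$\lambda(d+1)m^d\sqrt{2\omega}\,e^{\Lambda'-c_1m^d}.$$

This is at most $\lambda\omega/2$ for some $m$ with $m_0\le m\le C(\Lambda')^{1/d}$. As before, $m+1\le n$ for small $c$ and large $n$, and (4.4) holds with $\Lambda'$ in place of $\Lambda$. □

## 5. Conclusions

For unconstrained problems with Lipschitz losses and local integer matrices on a $d$-dimensional grid, the capped-$\ell_1$ relaxation has gap $O(\lambda N/\log^{1/d}(N/\tau))$ when $\tau\le1$. Sparse trend filtering attains this order in every dimension, on large grids and for $e^{-cN}\le\tau\le1$. For this matrix, the threshold below which exactness holds for all convex $L$-Lipschitz losses bounded below is $\tau=e^{-\Theta(N)}$, although its smallest singular value is at least one.

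These are worst-case results obtained from specially constructed data. We have not determined the rate for random data, for active box constraints, or for penalties that couple different rows of $W$.
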